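# OBLIVIOUS ROUTING OF BALANCED FLOWS IN UNDIRECTED NETWORKS: A THRESHOLD AT TWICE THE BALANCING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the problem of fixing, for each pair of vertices of an undirected network and before the demands are known, a flow in which no arc carries more than a prescribed share of the flow value. Suppose that the shares may be enlarged by a factor $\kappa$. For $\kappa>2$ we show that the flows can be fixed so that every demand matrix routable with the original shares is routed with congestion $O(\frac{\kappa}{\kappa-2}\log^8 n)$, where $n$ is the number of vertices. For every fixed $\kappa<2$, congestion $\Omega(\sqrt n)$ can be unavoidable. We also consider routing along disjoint paths. For fixed $h$, exactly $\lceil h/2\rceil$ disjoint paths per pair can always be provided obliviously within a polylogarithmic factor of the best demand-dependent routing along $h$ disjoint paths. This holds for arc-disjoint paths and, in simple graphs, for internally vertex-disjoint paths.

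## 1. Introduction

A flow between two vertices is balanced when every arc carries at most a prescribed share of the flow value, called the balancing rate of the arc. The failure of one arc then destroys no more than this share. M. Minoux [21] proposed the notion for the reliability of communication networks, and W. Cui [10] gave a network simplex method for one source and one sink. For the constant rate $1/h$, balanced flows are the multiroute flows of W. Kishimoto [17], that is, combinations of systems of $h$ arc-disjoint paths. An actual network serves many pairs at once, and its routes are often laid down before the traffic is known. Such a routing is called oblivious. Its ratio is the largest factor by which it overloads an arc, over all demands that could have been routed had they been known.

For ordinary flows in undirected networks, H. Räcke [23] proved that ratio $O(\log n)$ is always attainable, which is best possible [4]. In directed networks the ratio can be polynomial [2], [11]. Polylogarithmic ratios are also known for routes with an approximate bound on the number of arcs [12], and tree embeddings have been used to buy disjoint paths for known demands [7], [15]. We know of no earlier polylogarithmic bound for an oblivious routing that keeps the balancing rates within a constant factor.

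Our main purpose is to determine how much of the balance an oblivious routing can keep in an undirected network. The answer is one half. If the rates are multiplied by $\kappa>2$, ratio $O(\frac{\kappa}{\kappa-2}\log^8n)$ is attainable for arbitrary capacities and rates (Theorem 2.1). This follows from an analogue of Räcke's decomposition into trees (Theorem 5.1). For fixed $\kappa<2$ the ratio can be $\Omega(\sqrt n)$, even for the constant rate $1/2$ (Theorem 2.2). In particular, Räcke's theorem fails for balanced flows with unchanged rates.

As a tool we need to separate all pairs that have no short balanced flow, without any loss in the rates. Statements of this kind have been studied for multiroute cuts. They cover $h\le3$ [3], [6], [18], a single source [19], unit capacities [9], [16], or allow a factor of at least two in connectivity [9]. None of these suffices here, so Sections 3 and 4 prove the form we need.

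Section 6 treats disjoint paths. Against routings along $h$ arc-disjoint paths, $\lceil h/2\rceil$ paths can be provided with ratio $O(h\log^8n)$, while one more path can force ratio $\Omega(\sqrt n)$ for fixed $h\ge2$. For internally vertex-disjoint paths in simple graphs the threshold is the same, with ratio $O(h^4\log^9n)$. We do not determine the best power of $\log n$, nor whether a polylogarithmic ratio independent of the rates is attainable at $\kappa=2$ itself.

## 2. The Oblivious Balanced Flow Problem

Let $G=(V,A)$ be an undirected graph with $n\ge2$ vertices, possibly with parallel arcs, and let $c$ be a positive capacity function. For $S\subseteq V$ put $\bar S=V-S$, and let $\delta(S)$ be the set of arcs meeting both $S$ and $\bar S$. An $s$-$t$ *flow* $\varphi$ assigns nonnegative weights to simple $s$-$t$ paths. Its value is the total weight, and $\varphi(a)$ is the weight of the paths using $a$.

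A *rate function* is a positive function $\omega$ on $A$. An *$\omega$-balanced flow* is a flow of value one with $\varphi(a)\le\omega(a)$ for all $a$. This is the undirected, normalized form of the case $\beta=0$ of [10]. Two vertices are *$\omega$-connected* if $\omega(\delta(S))\ge1$ for every $S$ separating them. This is an equivalence relation, and distinct vertices are $\omega$-connected exactly when an $\omega$-balanced flow joins them.

Let $\alpha$ be a rate function and $Q$ a set of $\alpha$-connected pairs, for example all of them. A demand $D:Q\to R_+$ is *routable* if there are $\alpha$-balanced flows $\psi_q$ $(q\in Q)$ with $\sum_qD(q)\psi_q\le c$. An *oblivious $\omega$-balanced routing* is a family of $\omega$-balanced flows $\varphi_q$ $(q\in Q)$. Its *ratio* is the least $R$ such that

$$\sum_{q\in Q}D(q)\varphi_q(a)\le R\,c(a)\qquad(a\in A,\ D\text{ routable}).\tag{2.1}$$

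For rational data, a routing of least ratio can be computed in polynomial time as in [2]. Indeed, (2.1) is linear in the arc-flow values, and a violated constraint is found by a linear program over the routable demands. The question is therefore how small the ratio is.

**Theorem 2.1.** Let $0<\varepsilon\le1$, and suppose that

$$\alpha(F)\le(1-\varepsilon)/2\quad\text{for every }F\subseteq A\text{ with }\omega(F)<1.\tag{2.2}$$

Then there is an oblivious $\omega$-balanced routing of ratio $O(\varepsilon^{-1}\log^8n)$. In particular, this holds for $\omega=\kappa\alpha$ with $\kappa>2$ and $\varepsilon=1-2/\kappa$.

The next theorem shows that the factor two cannot be lowered. It forces each pair to choose between a private and a shared resource, as the lower bound of [11] does by means of directed arcs.

**Theorem 2.2.** Let $h\ge2$ and $m\ge1$ be integers and $g=\lceil h/2\rceil$. There is a simple network with $O(hm)$ vertices and a set $Q$ of pairs such that, for $\alpha\equiv1/h$ and $\omega\equiv r<1/g$, every oblivious $\omega$-balanced routing has ratio at least $(1-gr)\sqrt m$.

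**Proof:** Take vertices $x_0,\dots,x_m$ and $g$ disjoint paths, called rails, each of the form $y_0^-y_0^+y_1^-y_1^+\cdots y_m^-y_m^+$. Join $x_i$ to $y_i^-$ and $y_i^+$ on every rail. All these arcs have capacity $m$. Close each rail by a *shared* arc $y_m^+y_0^-$ of capacity $\sqrt m$. Finally, join $x_{i-1}$ and $x_i$ by $g$ *private* paths, each of two arcs of capacity one. The pairs are $q_i=\{x_{i-1},x_i\}$ $(i=1,\dots,m)$.

Pair $q_i$ has $g$ direct paths $x_{i-1}y_{i-1}^+y_i^-x_i$, $g$ paths going around the rails in the other direction, and $g$ private paths. All are internally vertex-disjoint. Since $2g\ge h$, the following demands are routable:

- $D_i$, which is $2g\sqrt m$ on $q_i$ and zero elsewhere, using the direct paths and the paths around the rails;
- $D_0$, which is $2g$ on every pair, using the direct and the private paths.

Some cut separating $q_i$ consists of $g$ rail arcs, the $g$ shared arcs, and $g$ private arcs of $q_i$. Let $\varphi_{q_i}$ put a total of $\xi_i$ on the shared arcs and $\zeta_i$ on these private arcs. Then $\xi_i+\zeta_i\ge1-gr$. Demand $D_i$ gives $R\ge2\sqrt m\,\zeta_i$, and $D_0$ gives $R\ge(2/\sqrt m)\sum_i\xi_i$. Average the former over $i$ and add the latter. □

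For $h=2$ and $\omega=\kappa\alpha$ with $\kappa<2$, the bound is $(1-\kappa/2)\sqrt m$ with $n=4m+3$.

For use in Section 6 we prove Theorem 2.1 in a slightly wider setting. Besides ordinary arcs, $G$ may have *junctions*. These are arcs of infinite capacity with two or more ends, none of which belongs to a pair of $Q$. A path may pass along a junction between any two of its ends, and it repeats no vertex or arc. Junctions have rates like other arcs. Since a junction behaves as a vertex with bounded throughput, the max-flow min-cut theorem and flow integrality remain valid.

**Lemma 2.1.** If $\varphi_i$ is an $\omega$-balanced $v_{i-1}$-$v_i$ flow for $i=1,\dots,m$ and $v_0\ne v_m$, then there is an $\omega$-balanced $v_0$-$v_m$ flow $\varphi$ with $\varphi(a)\le\max_i\varphi_i(a)$ for all $a$.

**Proof:** Every $v_0$-$v_m$ cut separates some $v_{i-1}$ from $v_i$. Apply the max-flow min-cut theorem with capacities $\max_i\varphi_i\le\omega$. □

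## 3. Potentials and Contraction

In this section and the next, a network $H$ carries capacities $c$, rates $\omega$, and lengths $\ell\ge0$, with $\ell=0$ on junctions. The *volume* of a set of arcs is $\sum c(a)\ell(a)$, where $\infty\cdot0=0$, and $\mathrm{vol}(H)$ is the volume of all arcs. The length of a flow is $\ell(\varphi)=\sum_a\ell(a)\varphi(a)$. The *distance* $d_H(u,v)$ is the least length of an $\omega$-balanced $u$-$v$ flow, and is $\infty$ if there is none.

### 3.1 Extremal potentials

For a real function $p$ on the vertices, let $p^+(a)$ and $p^-(a)$ be its largest and smallest values on the ends of $a$. Put

$$\Phi(p)=\sum_a\omega(a)\max\{0,\ p^+(a)-p^-(a)-\ell(a)\}.\tag{3.1}$$

This is unchanged by negating $p$ or adding a constant. Moreover,

$$\Phi(p\vee q)+\Phi(p\wedge q)\le\Phi(p)+\Phi(q),\tag{3.2}$$

where $\vee$ and $\wedge$ denote the pointwise maximum and minimum (compare L-convexity [22]). To see this, fix an arc. The ranges of $p\vee q$ and $p\wedge q$ on it are at most

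$$\max(p^+,q^+)-\max(p^-,q^-)\quad\text{and}\quad\min(p^+,q^+)-\min(p^-,q^-).$$

These two numbers have the same sum as the ranges of $p$ and $q$, and neither exceeds the larger of those ranges. Since $t\mapsto\max\{0,t-\ell(a)\}$ is convex and nondecreasing, (3.2) follows.

Let $X,Y$ be disjoint nonempty vertex sets and $\eta>0$. An *$(X,Y,\eta)$-potential* is a function with values in $[0,\eta]$ that is $0$ on $X$ and $\eta$ on $Y$. By linear programming duality,

$$\mu(X,Y,\eta):=\min_p\Phi(p)=\max_\varphi\{\eta\cdot\mathrm{value}(\varphi)-\ell(\varphi)\},\tag{3.3}$$

where $p$ ranges over these potentials and $\varphi$ over $X$-$Y$ flows with $\varphi\le\omega$. Indeed, the dual of the maximum minimizes $\sum\omega(a)y(a)$ over all $y\ge0$ for which every $X$-$Y$ path has $(\ell+y)$-length at least $\eta$. Such a $y$ gives a potential, the $(\ell+y)$-shortest path length from $X$ truncated at $\eta$. Conversely, the maxima in (3.1) give a feasible $y$.

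By (3.2) and compactness, there is a pointwise largest minimizer. We call it the *extremal* $(X,Y,\eta)$-potential. It is *thin* if some maximizer in (3.3) has value less than one. Since the flows form a polytope, this is equivalent to the left derivative of $\mu(X,Y,\cdot)$ at $\eta$ being less than one.

The following is a version with lengths of the uncrossing argument for isolating cuts [1], [20].

**Lemma 3.1.** Let $\rho_i$ be the extremal $(X_i,Y_i,\eta_i)$-potential $(i=1,2)$ in one network. If $\rho_1\ge w$ on $X_2$ and $\rho_2\ge w$ on $X_1$, then $\rho_1+\rho_2\ge w$ everywhere.

**Proof:** The functions $p_1=\rho_1\vee(w-\rho_2)$ and $p_2=\rho_2\vee(w-\rho_1)$ are potentials for the respective triples. As $w-p_2=\rho_1\wedge(w-\rho_2)$, (3.2) gives $\Phi(p_1)+\Phi(p_2)\le\Phi(\rho_1)+\Phi(\rho_2)$. Hence $p_1$ is a minimizer, and $p_1\le\rho_1$. □

**Lemma 3.2.** Let the extremal $(x,y,\eta)$-potential $\rho$ be thin, let $0\le r<\eta$, and let $\emptyset\ne K\subseteq\{\rho\le r\}$. Then the extremal $(K,y,\eta-r)$-potential $\sigma$ is thin, and $\sigma\ge\rho-r$.

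**Proof:** For $0\le\tau<\eta-r$, let $\sigma_\tau$ be the extremal $(K,y,\eta-r-\tau)$-potential. Then $p=\sigma_\tau\vee(\rho-r)$ is a $(K,y,\eta-r)$-potential, and $q=(\sigma_\tau+r)\wedge\rho$ is an $(x,y,\eta-\tau)$-potential. By (3.2),

$$\mu(K,y,\eta-r)+\mu(x,y,\eta-\tau)\le\Phi(p)+\Phi(q)\le\mu(K,y,\eta-r-\tau)+\mu(x,y,\eta).$$

For $\tau=0$ this shows that $p$ is a minimizer, so $\rho-r\le p\le\sigma$. Letting $\tau\downarrow0$ shows that the left derivative of $\mu(K,y,\cdot)$ at $\eta-r$ is at most that of $\mu(x,y,\cdot)$ at $\eta$. □

### 3.2 Cutting at a level

Let $\rho$ be an extremal $(X,Y,\eta)$-potential. Call an arc *stretched* if $\rho^+(a)-\rho^-(a)>\ell(a)$. For $0\le r<\eta$ let $S=\{\rho\le r\}$, and let $E(r)$ be the set of arcs of $\delta(S)$ that are not stretched. *Cutting $\rho$ at level $r$* means deleting $E(r)$.

The network $H[S]$ is then obtained by contracting $\bar S$ to one vertex, discarding the arcs inside $\bar S$, and giving length zero to the arcs at the new vertex. We define $H[\bar S]$ symmetrically.

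**Lemma 3.3.** Suppose that $\rho$ is thin.

(i) $\omega(\delta(S)-E(r))<1$.

(ii) If $|Y|=1$, then $d_H(u,v)\le d_{H[S]}(u,v)+\eta$ for $u,v\in S$. If $|X|=1$, the same holds with $\bar S$ in place of $S$.

(iii) Every interval $[r_1,r_2)\subseteq[0,\eta)$ contains a level $r$ such that $(r_2-r_1)\,c(E(r))$ is at most the volume of the arcs meeting $\{\rho<r_2\}$.

**Proof:** Let $\varphi$ be a maximizer in (3.3) of value less than one, and let $y(a)=\max\{0,\rho^+(a)-\rho^-(a)-\ell(a)\}$. By complementary slackness, every stretched arc has $\varphi(a)=\omega(a)$, and every path of $\varphi$ has $(\ell+y)$-length $\eta$. Along such a path $\rho$ increases by $\eta$ in total, and by at most $\ell(a)+y(a)$ on each arc. Hence the path enters each arc at the value $\rho^-(a)$ and leaves it at $\rho^+(a)$. It thus uses exactly one arc of $\delta(S)$, and its later arcs lie inside $\bar S$. This proves (i).

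For (ii), suppose that $Y$ is a single vertex. For $a\in\delta(S)-E(r)$, let $\varphi^a$ consist of the portions after $a$ of the paths of $\varphi$ through $a$. Their total weight is $\omega(a)$.

Take an $\omega$-balanced $u$-$v$ flow in $H[S]$. If one of its paths enters the contracted vertex by $a$ and leaves by $a'$, replace that visit by a portion from $\varphi^a$ followed by a reversed portion from $\varphi^{a'}$, distributed in proportion to their weights. The two portions meet at $Y$. At most $\omega(a)$ units use $a$, so no portion receives more than its own weight. Arcs inside $\bar S$ therefore carry at most $\varphi\le\omega$, and the other arc-flow values are unchanged.

The added length, including the restored lengths on $\delta(S)$, is at most $\ell(\varphi)\le\eta$. Shortening walks to paths proves (ii) for $S$, and the case of $\bar S$ is symmetric.

For (iii), an arc belongs to $E(r)$ for a set of levels of measure at most $\ell(a)$. Average over the interval. □

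Levels will always be chosen as in (iii). Every arc of $E(r)$ has positive length, and so has two ends.

## 4. Algorithm for Separating Distant Pairs

Call a pair of distinct vertices *far* if its distance in $G$ is at least one.

**Theorem 4.1.** There is a set $Z$ of arcs of positive length, with $c(Z)=O(\log^6n)\,\mathrm{vol}(G)$, such that no far pair is $\omega$-connected in $G-Z$.

### 4.1 Blocks

We may assume that the number $k$ of far pairs is positive. Put $L=\lfloor\log_2k\rfloor+1$ and $\Delta=1/(100L)$. Add an isolated dummy vertex, belonging to no pair, so that every $B\subseteq V$ has a nonempty complement $\bar B$.

The set $Z$ starts empty and collects all deleted arcs. A far pair is *live* while it is $\omega$-connected in $G-Z$, and *dead* afterwards. The *size* of a vertex set is the number of far pairs, live or dead, that it contains. We call $B\subseteq V$ a *block of level $j$* if the following hold.

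(B1) $\omega(\delta(B)-Z)<1$.

(B2) The size of $B$ is at most $k/2^j$.

(B3) Every far pair in $B$ has distance at least $1-34j\Delta$ in $(G-Z)/\bar B$, the network with $\bar B$ contracted and lengths unchanged.

These properties persist as $Z$ grows, and $V$ is a block of level $0$. By (B1), a live pair with one end in a block lies in it. By (B2), a block containing a far pair has level less than $L$.

Blocks may overlap. We select among them by sampling in the manner of [5] and [20].

**Lemma 4.1.** Let $|W|\le k$, and let $x\in I_x\subseteq O_x\subseteq W$ for each $x\in W$. Call $y\in W$ *regular* if it lies in at most twice as many sets $O_x$ as sets $I_x$. There is $X\subseteq W$ such that the *cores*

$$K_x=I_x-\bigcup_{x'\in X-\{x\}}O_{x'}\qquad(x\in X)$$

contain at least a fraction $1/(16L)$ of the regular elements.

**Proof:** Let $y$ lie in $n_y$ of the sets $I_x$. For some $i$, at least a fraction $1/L$ of the regular elements have $2^i\le n_y<2^{i+1}$. Put each element in $X$ independently with probability $\pi=2^{-i-3}$. Each such $y$ lies in a core with probability at least $n_y\pi(1-2n_y\pi)\ge1/16$. □

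### 4.2 Algorithm

A *round* is given $j<L$ and a nonempty set $Y$ of live pairs, each $q\in Y$ lying in a block $B_q$ of level $j$. Put $b=k/2^j$.

The round works on *pieces*, which are networks produced by the operation $H[S]$. The contracted vertices of a piece are its *poles*, and the other vertices form its *territory*. Sizes are counted within the territory, whose own size is at most $b$. Arcs of positive length lie inside the territory. Since a piece arises from $G$ by contractions and by deleting arcs of $Z$, any pair separated in it by a cut of $\omega$-weight less than one is dead.

Each piece has a nonempty set of *active* pairs in its territory. Their ends are counted with multiplicity, and $\bar x$ denotes the mate of an end $x$. Let $\rho_x$ be the extremal $(x,\bar x,\Delta)$-potential in the piece, and put

$$N(x)=\{\rho_x<\Delta/6\},\qquad N^+(x)=\{\rho_x<\Delta/3\}.$$

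Lemma 3.1 gives

$$\rho_x+\rho_{\bar x}\ge\Delta,\tag{4.1}$$

$$N(x)\cap N(y)\ne\emptyset\ \Longrightarrow\ x\in N^+(y)\ \text{ or }\ y\in N^+(x).\tag{4.2}$$

The *anchors* of a piece are its poles, together with a symbol $*$ if the territory has size greater than $b/2$. A set *holds* a pole if it contains it, and holds $*$ if its size exceeds $b/2$. Two sets holding the same anchor intersect.

An end $x$ is *free* if $N(x)$ holds no anchor, and a pair is free if it has a free end. In a piece with $m$ active pairs, $x$ is *light* if $N^+(x)$ contains at most $m/8$ ends of active pairs. A round consists of the following steps.

**Step 1:** Apply Lemma 4.1 to $Y$, taking for $I_q=O_q$ the pairs of $Y$ in $B_q$. For each nonempty core $K_q$, identified with the set of its ends, let $\sigma_q$ be the extremal $(K_q,\bar B_q,\Delta)$-potential in $G-Z$. Here $Z$ is as at the start of the round. Cut $\sigma_q$ at a level in $[0,\Delta/2)$, with level set $S_q$. Form the piece $((G-Z)/\bar B_q)[S_q]$, of depth $0$, with active set $K_q$.

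**Step 2:** While there is a piece $H$ in which fewer than half of the active pairs are free, choose in it an active pair $\{x,\bar x\}$ that is not free and has no light end. Cut $\rho_x$ at a level in $[\Delta/3,2\Delta/3)$, and replace $H$ by $H[S]$ and $H[\bar S]$, of depth one greater. Each inherits the active pairs lying in its territory, and is discarded if there are none.

**Step 3:** Consider a remaining piece with $m$ active pairs whose ancestor of depth $0$ had $m_0$. Call it *good* if its territory has size at most $2bm/m_0$. In each good piece, let $W$ contain one free end of each free pair. Put $w=\Delta/(12L)$, and choose $\nu\in\{0,\dots,2L-1\}$ so that at least half of $W$ is regular for

$$I_x=\{y\in W\mid\rho_x(y)\le\nu w\},\qquad O_x=\{y\in W\mid\rho_x(y)\le(\nu+1)w\}.$$

Apply Lemma 4.1. For each nonempty core $K_x$, let $\sigma_x$ be the extremal $(K_x,\bar x,\Delta-\nu w)$-potential in this piece. Cut each $\sigma_x$ at a level in $[0,w/2)$. The level sets are the new blocks.

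The index $\nu$ exists. For fixed $y$, the number of $x\in W$ with $\rho_x(y)\le\nu w$ is nondecreasing in $\nu$ and lies between $1$ and $k<2^L$. So it more than doubles at fewer than $L$ of the $2L$ steps.

**Lemma 4.2.** Step 2 can always be carried out. A piece of depth $t$ has at most two anchors and at most $(15/16)^tm_0$ active pairs, so that $t<11L$. Far pairs in its territory have distance at least $1-(34j+t+1)\Delta$ in it, and its potentials $\rho_x$ are thin.

**Proof:** In Step 1, $\sigma_q$ is thin by (B1), and it is also the extremal potential in $(G-Z)/\bar B_q$. Thus (B3) and Lemma 3.3(ii) give the distance bound at depth $0$, where there is one pole.

Now consider a piece of depth $t$ satisfying the bounds on anchors, active pairs and distances. Since $(15/16)^{11}<1/2$, we have $t<11L$, and the distances exceed $1/2$. All paths of a maximizer in (3.3) for $(x,\bar x,\Delta)$ have length at most $\Delta$. If its value were at least one, scaling would give $d(x,\bar x)\le\Delta$. Hence $\rho_x$ is thin.

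Suppose that more than half of the $m$ active pairs are not free. If $z>0$ light ends $x$ have sets $N(x)$ holding the same anchor, then (4.2) gives $z(z+1)/2\le zm/8$, so $z<m/4$. Thus fewer than $m/2$ ends are light and not free, and the required pair exists.

By (4.1), $N^+(x)\subseteq S$ and $N^+(\bar x)\subseteq\bar S$. Each side therefore meets more than $m/16$ active pairs, and each new piece has fewer than $15m/16$.

The piece $H[S]$ gains one pole and loses an anchor held by $N(\bar x)$. Indeed, a pole in $N(\bar x)$ is absorbed, and if $N(\bar x)$ holds $*$, then $S$ has size less than $b/2$. The same applies to $H[\bar S]$. Finally, Lemma 3.3(ii) gives the distance bound. □

**Lemma 4.3.** A round adds arcs of total capacity $O(L^2)\,\mathrm{vol}(G)$ to $Z$. At least $|Y|/(2048L^2)$ pairs of $Y$ die or come to lie in blocks of level greater than $j$.

**Proof:** We first bound the capacity. The pairs of $Y$ are live, so in Step 1 no end in $K_q$ lies in the block of another core. By Lemma 3.1 the sets $\{\sigma_q<\Delta/2\}$ are disjoint. By Lemma 3.3(iii), Step 1 costs at most $4\,\mathrm{vol}(G)/\Delta$. Pieces of equal depth have disjoint territories, so Step 2 costs at most $33L\,\mathrm{vol}(G)/\Delta$.

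In Step 3, Lemma 3.2 shows that $\sigma_x$ is thin and $\sigma_x\ge\rho_x-\nu w$. In particular $\sigma_x>w$ on the other cores of its piece. By Lemma 3.1 the sets $\{\sigma_x<w/2\}$ are disjoint. The remaining pieces have disjoint territories, so Step 3 costs at most $4\,\mathrm{vol}(G)/w$. The total is $O(L^2)\,\mathrm{vol}(G)$.

Next let $B$ be a level set from Step 3, in a good piece $H$ of depth $t$, and put $i=\max\{1,\lfloor t/11\rfloor-1\}$. We claim that $B$ is a block of level $j+i$. Since $\nu w+w/2<\Delta/6$, we have $B\subseteq N(x)$. As $x$ is free, $B$ contains no pole and has size at most $b/2$. As $H$ is good, its size is also at most $2b(15/16)^t\le2b\cdot2^{-t/11}$. These two bounds give (B2), and Lemma 3.3(i) gives (B1).

By Lemmas 3.3(ii) and 4.2, far pairs in $B$ have distance at least $1-(34j+t+2)\Delta$ in $H[B]$. The network $(G-Z)/\bar B$ arises from $H[B]$ by deleting arcs and increasing lengths. Since $t+2\le11i+23\le34i$, (B3) follows.

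It remains to count. The cores of Step 1 contain at least $|Y|/(16L)$ pairs. An active pair that is not inherited in Step 2 dies, by Lemma 3.3(i). The remaining descendants of one piece of depth $0$ have territories of total size at most $b$, so those that are not good contain at most $m_0/2$ active pairs. In a good piece with $m$ active pairs we have $|W|\ge m/2$, so its cores contain at least $m/(64L)$ elements. Each corresponding pair has an end in a new block, and hence is dead or lies in that block. Multiplying the fractions $1/(16L)$, $1/2$ and $1/(64L)$ proves the lemma. □

**Proof of Theorem 4.1:** Record for each live pair a block containing it, initially $V$. For $j=0,\dots,L-1$ in turn, apply rounds to the live pairs whose recorded block has level $j$, recording the new blocks, until no such pair remains. By Lemma 4.3 this takes $O(L^3)$ rounds for each $j$. At the end no pair is live, and $c(Z)=O(L^6)\,\mathrm{vol}(G)$ with $L=O(\log n)$. □

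## 5. Routing along Forests

We return to the setting of Theorem 2.1 and assume (2.2). Every pair of $Q$ is then $\omega$-connected. For $X\subseteq V$ put

$$u(X)=\max\Big\{\sum_{q:\,|q\cap X|=1}D(q)\ \Big|\ D\text{ routable}\Big\}.\tag{5.1}$$

Each $X$ has its own worst demand. The next lemma bounds the sum of these separate maxima. It is here that the factor two is used: with the heavy-path decomposition [24], each set we need is bounded by at most two cuts of a Gomory–Hu tree.

**Lemma 5.1.** Let $Z$ be a set of ordinary arcs, and let $\mathcal P$ be the partition of $V$ into the $\omega$-connectivity classes of $G-Z$. Then

$$\sum_{X\in\mathcal P}u(X)\le\varepsilon^{-1}(2+4\log_2n)\,c(Z).$$

**Proof:** The function $S\mapsto\omega(\delta(S)-Z)$ is symmetric and submodular. Hence there is a tree on $V$ in which deleting any edge leaves the two sides of a minimum cut between its ends [14], [13]. Contract the tree edges whose cuts have weight at least one. This gives a tree on $\mathcal P$ whose edges define cuts of weight less than one.

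Root this tree, and let $V_X$ be the union of the classes in the subtree of $X$. If $X$ has children, choose a child $X^*$ with $|V_{X^*}|$ largest, call the other children *minor*, and put $U_X=V_X-V_{X^*}$. For a leaf put $U_X=X$. Let $\mathcal S_X$ consist of $U_X$ and the sets $V_Y$ for the minor children $Y$ of $X$. The class $X$ is $U_X$ with these sets $V_Y$ removed. Hence every pair with exactly one end in $X$ is separated by a member of $\mathcal S_X$.

For $S\in\mathcal S_X$, the set $\delta(S)-Z$ is covered by at most two of the tree cuts. By (2.2) its $\alpha$-weight is at most $1-\varepsilon$. Every $\alpha$-balanced flow between $S$ and $\bar S$ thus puts at least $\varepsilon$ on $\delta(S)\cap Z$. It follows that

$$u(X)\le\varepsilon^{-1}\sum_{S\in\mathcal S_X}c(\delta(S)\cap Z).$$

A minor child $Y$ of $X$ has $|V_Y|\le|V_X|/2$. So a vertex lies in $V_Y$ for at most $\log_2n$ minor children $Y$, and hence in at most $1+\log_2n$ sets $U_X$. Each arc of $Z$ has two ends, and the bound follows. □

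By a *routing forest* we mean a forest $T$ on $V$ whose components are the $\omega$-connectivity classes of $G$, together with an $\omega$-balanced flow $\varphi_e$ in $G$ between the ends of each edge $e$ of $T$. The edges of $T$ need not be arcs of $G$. Let $u_T(e)$ be the largest total, over routable demands, of the demands of the pairs whose path in $T$ uses $e$. Thus every routable demand fits in $T$ as an ordinary flow with capacities $u_T$. The *load* of $T$ is the vector $\sum_eu_T(e)\varphi_e$ on the ordinary arcs.

**Theorem 5.1.** Under (2.2), some convex combination of loads of routing forests is at most $Rc$, where $R=O(\varepsilon^{-1}\log^8n)$.

**Proof:** As in [23], we pass from capacities to lengths. The convex hull of the loads is compact. If it had no point at most $Rc$, some $\ell\ge0$ would give every load a length greater than $R\,\mathrm{vol}(G)$. By a small perturbation we could take $\ell>0$ on ordinary arcs. It therefore suffices to find, for each such $\ell$, a routing forest with

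$$\sum_eu_T(e)\,\ell(\varphi_e)\le R\,\mathrm{vol}(G).\tag{5.2}$$

For each integer $i$ let $A_i=\{a\mid\ell(a)>2^i\}$. Let $\ell_i(a)=\ell(a)$ if $2^i/n\le\ell(a)\le2^i$, and $\ell_i(a)=0$ otherwise. Apply Theorem 4.1 to $G-A_i$ with lengths $\ell_i/2^i$, obtaining $Z_i'$, and put

$$Z_i=A_i\cup\bigcup_{j\ge i}Z_j'.$$

Each arc has $\ell_i(a)>0$ for at most $1+\log_2n$ indices $i$. Summing geometric series gives

$$\sum_i2^ic(Z_i)\le2\,\mathrm{vol}(G)+2\sum_j2^jc(Z_j')=O(\log^7n)\,\mathrm{vol}(G).\tag{5.3}$$

Let $\mathcal P_i$ be the partition into the $\omega$-connectivity classes of $G-Z_i$. It refines $\mathcal P_{i+1}$. Two vertices in one class of $\mathcal P_i$ are joined by an $\omega$-balanced flow in $G-A_i$ of $\ell_i$-length less than $2^i$. Restoring the short lengths adds at most $2^i$, because a path has fewer than $n$ arcs. Their distance in $G$ is thus at most $2^{i+1}$.

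Choose $i_0<i_1$ so that $Z_{i_0}$ contains all ordinary arcs and $Z_{i_1}=\emptyset$. Order the vertices, and represent every class by its first vertex. In each class of $\mathcal P_{i_0}$, join the other vertices to the representative; these edges have distance zero. For $i_0\le i<i_1$ and $X\in\mathcal P_i$, join the representative of $X$ to that of the class of $\mathcal P_{i+1}$ containing $X$, if the two differ. Give each edge a shortest $\omega$-balanced flow.

The result is a routing forest. Deleting the edge $e$ created for $X\in\mathcal P_i$ splits off exactly $X$, so $u_T(e)=u(X)$. Also $\ell(\varphi_e)\le2^{i+2}$. By Lemma 5.1, the left side of (5.2) is at most

$$\sum_i2^{i+2}\sum_{X\in\mathcal P_i}u(X)=O(\varepsilon^{-1}\log n)\sum_i2^ic(Z_i).$$

Together with (5.3), this proves (5.2). □

**Proof of Theorem 2.1:** In each routing forest of Theorem 5.1, apply Lemma 2.1 to the flows $\varphi_e$ along the path of each pair $q\in Q$. This gives an $\omega$-balanced flow for $q$ that is at most the sum of those $\varphi_e$. Under any routable demand, the total arc-flow values are then at most the load of the forest. The corresponding convex combination of these routings is $\omega$-balanced and satisfies (2.1). □

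## 6. Oblivious Routing along Disjoint Paths

An *$h$-route* is a system of $h$ arc-disjoint paths between a pair, each carrying $1/h$. It is a *vertex $h$-route* if the paths are also internally vertex-disjoint. Convex combinations of $h$-routes are $(1/h)$-balanced. Conversely, by flow integrality, every $(1/h)$-balanced flow is on each arc at least some fixed convex combination of $h$-routes.

We compare oblivious routings by convex combinations of $g$-routes with the demands routable by convex combinations of $h$-routes. Here $Q$ is the set of pairs having an $h$-route of the kind considered.

**Theorem 6.1.** Let $1\le g\le h$ be integers.

(i) If $g\le\lceil h/2\rceil$, put $\varepsilon=(h-2g+2)/h\ge1/h$. Then ratio $O(\varepsilon^{-1}\log^8n)$ is attainable in every undirected network.

(ii) For the same $g$ and $\varepsilon$, if the graph is simple and both sides use vertex routes, ratio $O(\varepsilon^{-1}h^3\log^9n)$ is attainable.

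(iii) If $g>\lceil h/2\rceil$, then for every $m\ge1$ there is a simple network with $O(hm)$ vertices in which the ratio is at least $\sqrt m/g$, for either kind of route.

**Proof:** For (i), take $\alpha\equiv1/h$ and $\omega\equiv1/g$. A set of $\omega$-weight less than one has at most $g-1$ arcs, so (2.2) holds. Part (iii) follows from Theorem 2.2, whose demands are routable by vertex $h$-routes.

For (ii) we use the reduction of J. Chuzhoy and S. Khanna [8]. There are $M=O(h^3\log n)$ sets $V_1,\dots,V_M\subseteq V$ with the following property: for every pair and every set $F$ of fewer than $g$ other vertices, some $V_j$ contains the pair and avoids $F$. Indeed, a set containing each vertex independently with probability $1/(h+1)$ serves a given pair and $F$ with probability $\Omega(h^{-2})$, and there are at most $n^{h+2}$ cases.

Form $G_j$ by replacing each vertex outside $V_j$ by one copy for each incident arc. If there are at least two copies, join them by one junction. Then $G_j$ has $O(n^2)$ vertices. Let $Q_j$ consist of the pairs of $Q$ inside $V_j$. A demand routable by vertex $h$-routes in $G$, restricted to $Q_j$, is routable in $G_j$ with $\alpha\equiv1/h$.

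Apply Theorem 2.1 to $G_j$ with $\omega\equiv1/g$. By integrality, each pair of $Q_j$ receives a probability distribution on $g$-routes of $G$ whose paths share no vertex outside $V_j$.

For $q=\{s,t\}\in Q$, draw one such route for every $j$ with $q\in Q_j$, and take their union. The union contains a vertex $g$-route. Otherwise, by Menger's theorem, fewer than $g$ elements would meet all its $s$-$t$ paths, each element being an internal vertex or the arc $st$. Some $V_j$ contains $s,t$ and avoids these vertices. Each element then meets at most one of the $g$ paths drawn for $j$, a contradiction.

Route $q$ along such a vertex $g$-route, and average over the draws. On every arc the resulting flow is at most the sum of the flows assigned to $q$ in the networks $G_j$. The ratio is therefore $O(M\varepsilon^{-1}\log^8n)$. □
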